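# A necessary and sufficient condition for the algebraic characterization of regularized kernel methods

Claude

*Autonomous unpublished manuscript*

**Abstract** When the loss is convex, the coefficients of a regularized kernel estimator solve a fixed-point system with one scalar equation per datum. This paper determines when the global optimum admits such a description for losses that are merely lower semicontinuous and bounded below. For regression without bias, with a positive definite kernel matrix $\mathsf K$ in which no datum is decoupled from the others, the answer is $C\rho\,\lambda_{\max}(\mathsf K)\le 1$. Here $C$ is the regularization parameter and $\rho$ is the weak convexity constant of the loss. Up to this threshold, explicit Lipschitz equations characterize the optimum. Beyond it, no system of one condition per residual–coefficient pair does, even if the conditions are discontinuous, set-valued and tailored to $\mathsf K$. Nor can such systems approximate the optimum arbitrarily well. Two consequences are derived: a complete classification when every datum has its own regression loss, and an exact threshold for general losses, including classification ones.

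**Keywords** Representer theorem · Kernel methods · Non-convex losses · Global optimality · Fixed-point equations

## 1 Introduction

A regularized kernel method balances fidelity to the data against the squared norm of a reproducing kernel Hilbert space (RKHS). Whatever the loss, the representer theorem reduces the problem to finding finitely many coefficients (Kimeldorf and Wahba 1971; Schölkopf et al. 2001). For convex losses, these obey sub-differential inclusions (Steinwart 2003; De Vito et al. 2004). Dinuzzo and De Nicolao (2009, Theorem 1) converted the inclusions into equations $a_i=S_i(y_i,z_i)$, with $S_i$ monotone and Lipschitz in $z_i$, for convex losses that are twice differentiable outside a finite set. Dinuzzo (2010) removed the differentiability assumption by means of resolvents, and Wang and Xu (2021) obtained fixed-point equations in Banach spaces. These characterizations of the optimum rely on convexity.

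Robust methods, however, often use non-convex losses. For the 0–1 loss and for truncated losses, proximal fixed-point equations are known to be necessary for global optimality under suitable conditions, and sufficient for local optimality (Wang et al. 2022; Liu et al. 2022; Lin et al. 2023; Yang et al. 2026). Related quadratic problems admit coordinatewise conditions that are either necessary or sufficient (Beck and Teboulle 2000; Beck and Eldar 2013; Xu et al. 2026). It is also classical that a quadratic term can absorb a limited amount of concavity (Blake and Zisserman 1987). For linear regression with the minimax concave loss, Yukawa et al. (2023) give an eigenvalue condition for this to happen. These works leave open whether a better choice of scalar conditions could capture the global optimum once the total cost is no longer convex.

This paper answers the question with three theorems. The first replaces the convexity and smoothness hypotheses of Dinuzzo and De Nicolao by a condition that is necessary and sufficient, for a fixed kernel matrix. Sufficiency combines the resolvent and absorption ideas just recalled. The main work lies in necessity, which must rule out every possible system. Unlike results that deduce convexity from single-valuedness of a proximal map (Wang 2010), it assumes neither uniqueness nor continuity of the optimum.

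The second theorem allows the two degenerate situations excluded from the first, and so identifies all the non-convex costs that do admit a characterization in this setting. The third treats general losses, for equations that must serve a whole class of kernel matrices.

Section 2 states the main theorem, which is proved in the Appendix. Sections 3 and 4 contain the other two theorems, Sect. 5 gives examples, and Sect. 6 concludes. Bold letters stand for vectors and sans serif capitals for matrices.

## 2 Algebraic characterization without convexity

Let $(x_i,y_i)\in X\times Y$, $i=1,\dots,\ell$, be training pairs. Let $\mathcal H$ be an RKHS on $X$ with kernel $K$, where $K(x_i,x_i)>0$, and let $\psi_1,\dots,\psi_m$ be bias functions, possibly absent. We consider the cost

$$
C\sum_{i=1}^{\ell}V_i(y_i,f(x_i))+\frac12\|f_0\|_{\mathcal H}^2,\qquad f=f_0+\sum_{j=1}^m b_j\psi_j,\quad f_0\in\mathcal H, \tag{1}
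$$

with $C>0$. Each loss is real-valued, lower semicontinuous and bounded below in its second argument. "Optimal" always means globally optimal. Put $\mathsf K_{ij}=K(x_i,x_j)$ and $\Psi_{ij}=\psi_j(x_i)$, and let $\mathsf D$ be the diagonal part of $\mathsf K$.

For $\phi:\mathbb R\to\mathbb R$, define

$$
\rho(\phi):=\inf\{\rho\in\mathbb R:\ \phi(t)+\rho t^2/2\ \text{is convex}\}\in(-\infty,+\infty].
$$

A finite infimum is attained. The function $\phi$ is convex exactly when $\rho(\phi)\le0$, and $\rho(\phi)=-\inf\phi''$ for smooth $\phi$.

**Proposition 1** *Suppose that the numbers $\rho_i:=\rho(V_i(y_i,\cdot))$ are finite and that*

$$
C\sum_{i=1}^\ell\rho_if(x_i)^2\le\|f_0\|_{\mathcal H}^2\quad\text{for all }(f_0,\mathbf b). \tag{2}
$$

*Take $\delta>0$ such that $\mu_i:=\delta\mathsf K_{ii}$ satisfies $\mu_iC\rho_i<1$ for all $i$, and set*

$$
p_i(z):=\arg\min_t\Big(\mu_iCV_i(y_i,t)+\tfrac12(t+z)^2\Big),\qquad S_i(y_i,z):=\frac{z+p_i(z)}{\mu_i}.
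$$

*Then the difference quotients of $S_i(y_i,\cdot)$ lie in $[-C\rho_i/(1-\mu_iC\rho_i),\,1/\mu_i]$. Moreover, $(f_0,\mathbf b)$ is optimal if and only if $f_0=\sum_ia_iK(x_i,\cdot)$ for some $\mathbf a$ with*

$$
a_i=S_i(y_i,z_i),\qquad \mathbf z=(\delta\mathsf D-\mathsf K)\mathbf a-\Psi\mathbf b,\qquad \Psi^T\mathbf a=\mathbf 0. \tag{3}
$$

*Proof* The functions $W_i(t):=CV_i(y_i,t)+C\rho_it^2/2$ are finite and convex. The cost (1) equals $\sum_iW_i(f(x_i))$ plus a continuous quadratic form, which is convex by (2). By the sum and chain rules of convex analysis, optimality amounts to the existence of $\mathbf a$ with

$$
f_0=\sum_ia_iK(x_i,\cdot),\qquad \Psi^T\mathbf a=\mathbf 0,\qquad C\rho_if(x_i)-a_i\in\partial W_i(f(x_i)).
$$

The problem defining $p_i$ is strongly convex, and $t=p_i(z)$ if and only if

$$
-z\in\mu_i\partial W_i(t)+(1-\mu_iC\rho_i)t.
$$

Since $z_i=\mu_ia_i-f(x_i)$, the optimality inclusion reads $f(x_i)=p_i(z_i)$, that is, $a_i=S_i(y_i,z_i)$. Monotonicity of $\partial W_i$ places the difference quotients of $p_i$ in $[-1/(1-\mu_iC\rho_i),0]$, which gives the bounds for $S_i$. □

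For convex losses, (2) is automatic, every $\delta>0$ is allowed, and $S_i$ is non-decreasing. The proof does not use the lower bound on the losses. Thus Proposition 1 contains the characterization of Dinuzzo and De Nicolao (2009).

Now consider regression losses $V_i(y,t)=\widetilde V_i(y-t)$, not necessarily symmetric, with no bias and with $\mathsf K$ positive definite. An optimum exists, and by the representer theorem we may identify it with its coefficient vector $\mathbf a$. In this case $S_i$ depends only on the pseudo-residual $y_i+z_i$. Hence (3) is an instance of the following notion.

**Definition 1** A *coordinatewise system* is a list of conditions

$$
\big(y_i-(\mathsf K\mathbf a)_i,\ a_i\big)\in R_i,\qquad i=1,\dots,\ell.
$$

The sets $R_i\subseteq\mathbb R^2$ are arbitrary. They may depend on $\mathsf K$, $C$ and all the losses, but not on $\mathbf y$. The system is *valid* if, for every $\mathbf y\in\mathbb R^\ell$, it has a solution and all its solutions are optimal. It is *$\varepsilon$-valid* if, for every $\|\mathbf y\|\le1/\varepsilon$, it has a solution and all its solutions have cost within $\varepsilon$ of the minimum.

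Call a function *quadratic* if it is a polynomial of degree at most two. Call an index $i$ *isolated* in a matrix if all the off-diagonal entries of row $i$ vanish.

**Theorem 1** *Consider regression without bias. Suppose that $\mathsf K$ is positive definite with no isolated index, and that no $\widetilde V_i$ is quadratic. Put $\rho_i:=\rho(\widetilde V_i)$. The following statements are equivalent.*

1. *All the $\rho_i$ are finite and $\mathsf K^{-1}-C\operatorname{diag}(\rho_1,\dots,\rho_\ell)$ is positive semi-definite.*
2. *There are $\delta>0$ and Lipschitz functions $\widetilde S_i$ such that, for every $\mathbf y$, the optimal vectors are precisely the solutions of*
$$
a_i=\widetilde S_i(\eta_i),\qquad \boldsymbol\eta=\mathbf y+(\delta\mathsf D-\mathsf K)\mathbf a.
$$
3. *A valid coordinatewise system exists.*
4. *For every $\varepsilon>0$, an $\varepsilon$-valid coordinatewise system exists.*

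The proof is in the Appendix. For a common loss, the criterion is a single inequality.

**Corollary 1** *Let $\mathsf K$ be as in Theorem 1 and let $\widetilde V_i=\widetilde V$ for all $i$. Then each of statements 2–4 is equivalent to*

$$
C\,\rho(\widetilde V)\,\lambda_{\max}(\mathsf K)\le1,
$$

*and in that case one may take $\delta=1$.*

*Proof* A quadratic loss that is bounded below is convex, so all the statements hold for it by Proposition 1. Otherwise Theorem 1 applies. Since no coordinate vector is an eigenvector of $\mathsf K$, we have $\mathsf K_{ii}<\lambda_{\max}(\mathsf K)$, and Proposition 1 allows $\delta=1$. □

One reformulation will be used repeatedly. The vector $\mathbf a$ is optimal for the outputs $\mathbf y=\mathbf r+\mathsf K\mathbf a$ if and only if

$$
\sum_{i=1}^\ell\Big(C\widetilde V_i(r_i+h_i)-C\widetilde V_i(r_i)-a_ih_i\Big)+\frac12\mathbf h^T\mathsf K^{-1}\mathbf h\ge0\quad\text{for all }\mathbf h. \tag{4}
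$$

Indeed, the left side is the change in cost when the residuals move from $\mathbf r$ to $\mathbf r+\mathbf h$. The pairs $(\mathbf r,\mathbf a)$ satisfying (4) form a closed set: pass to the limit with $\mathbf r+\mathbf h$ held fixed and use lower semicontinuity.

## 3 Quadratic losses and isolated indices

The two situations excluded from Theorem 1 give real exceptions. To describe them, let $I_0$ index the quadratic losses and $I_1$ the others. Let $\mathsf H$ be diagonal, with entries $\widetilde V_i''\ge0$ on $I_0$ and zero on $I_1$, and put

$$
\mathsf M:=(\mathsf K^{-1}+C\mathsf H)^{-1}.
$$

Let $\mathsf M_1$ be the principal block of $\mathsf M$ on $I_1$. Let $I_2\subseteq I_1$ consist of the indices that are not isolated in $\mathsf M_1$, and let $\mathsf M_2$ be the block on $I_2$.

**Theorem 2** *Consider regression without bias, with any positive definite $\mathsf K$. A valid coordinatewise system exists if and only if $\rho_i<+\infty$ for all $i\in I_2$ and $\mathsf M_2^{-1}-C\operatorname{diag}(\rho_i)_{i\in I_2}$ is positive semi-definite. The condition is void when $I_2$ is empty.*

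*Proof* For $i\in I_0$, inequality (4) forces $a_i=C\widetilde V_i'(r_i)$. The $i$-th summand then equals $C\mathsf H_{ii}h_i^2/2$. Minimizing over these $h_i$ leaves condition (4) for the indices in $I_1$, with $\mathsf M_1$ in place of $\mathsf K$.

Put $a_i^\circ:=a_i$ on $I_1$ and $a_i^\circ:=C\widetilde V_i'(0)$ on $I_0$. Under the forced relations, the equation $\mathbf y=\mathbf r+\mathsf K\mathbf a$ becomes

$$
\mathbf r+\mathsf M\mathbf a^\circ=\mathsf M\mathsf K^{-1}\mathbf y.
$$

Its rows in $I_1$ read $\mathbf r_{I_1}+\mathsf M_1\mathbf a_{I_1}=\hat{\mathbf y}$, where $\mathbf y\mapsto\hat{\mathbf y}$ is affine and onto. The other rows merely determine $\mathbf r_{I_0}$.

Therefore a valid system restricts to a valid system for the problem with matrix $\mathsf M_1$. Conversely, a valid system for that problem extends by taking the graph of $C\widetilde V_i'$ as $R_i$ for $i\in I_0$.

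The reduced problem splits into the problem on $I_2$ and one-point problems. A one-point problem always has a valid system, namely the set of all pairs satisfying (4). Theorem 1 applies on $I_2$. □

For instance, one arbitrary loss together with $\ell-1$ quadratic losses always admits a valid system, although the cost may be non-convex. Theorem 2 shows that every exception comes from decoupling of this kind.

## 4 Algebraic characterization for classification and general losses

The functions $S_i$ of Proposition 1 depend on the kernel matrix only through its diagonal. Among systems with this property, the exact threshold can be found for a general loss $V:Y\times\mathbb R\to\mathbb R$, even if $Y$ is finite. There is again no bias.

For $\kappa\in(1,+\infty]$, let $\mathcal K_\kappa$ be the class of positive definite matrices, of all orders, with unit diagonal and largest eigenvalue below $\kappa$. We assume that some one-point problem is non-degenerate:

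**(A)** For some $y_0\in Y$, the function $W(t):=CV(y_0,t)+t^2/2$ has a unique minimizer $a_0$, and $a_0\ne0$.

**Theorem 3** *Under* (A), *the following statements are equivalent.*

1. *$C\rho(V(y,\cdot))\le1/\kappa$ for every $y\in Y$.*
2. *There is a function $S(y,z)$, Lipschitz in $z$, such that for all $\mathsf K\in\mathcal K_\kappa$ and all outputs, the optimal vectors are precisely the solutions of $a_i=S(y_i,a_i-(\mathsf K\mathbf a)_i)$.*
3. *There are sets $R(y)\subseteq\mathbb R^2$ such that, for all $\mathsf K\in\mathcal K_\kappa$ and all outputs, the system $((\mathsf K\mathbf a)_i,a_i)\in R(y_i)$ has a solution and all its solutions are optimal.*

*Proof* Proposition 1 with $\delta=1$ gives 1 ⇒ 2, because $\sum_if(x_i)^2\le\lambda_{\max}(\mathsf K)\|f\|^2_{\mathcal H}$. The implication 2 ⇒ 3 is clear.

Assume statement 3. Fix $y\in Y$ and a matrix $\mathsf K_0\in\mathcal K_\kappa$ of order $n$ with no isolated index. For $\mathbf o\in\mathbb R^n$, consider the cost

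$$
C\sum_{i=1}^nV(y,u_i)+\frac12\mathbf a^T\mathsf K_0\mathbf a,\qquad \mathbf u=\mathsf K_0\mathbf a+\mathbf o. \tag{5}
$$

This is a regression problem with loss $\widetilde V(r)=V(y,-r)$, outputs $-\mathbf o$ and residuals $-\mathbf u$. We show that the conditions $(u_i,a_i)\in\overline{R(y)}$ form a valid system for it.

The offset will be produced by adding $N$ data with output $y_0$ to $n$ data with output $y$. With $\mathbf q:=\mathbf o/a_0$, set

$$
\mathsf K=\begin{pmatrix}\mathsf K_0&\mathbf q\mathbf 1^T/N\\ \mathbf 1\mathbf q^T/N&\mathsf I+\zeta(\mathbf 1\mathbf 1^T-\mathsf I)\end{pmatrix}.
$$

If $\zeta=O(N^{-2})$, this matrix is within $O(N^{-1/2})$ of $\operatorname{diag}(\mathsf K_0,\mathsf I)$ in operator norm. It therefore belongs to $\mathcal K_\kappa$ for large $N$.

*Solutions are optimal.* Let $(u_i,a_i)\in R(y)$ for $i\le n$, and put $\mathbf o=\mathbf u-\mathsf K_0\mathbf a$. The one-point problem shows that $(a_0,a_0)\in R(y_0)$. Choose

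$$
\zeta=-\frac{\mathbf q^T\mathbf a}{N(N-1)a_0}.
$$

Then $\mathsf K$ maps $(\mathbf a,a_0\mathbf 1)$ to $(\mathbf u,a_0\mathbf 1)$, so $(\mathbf a,a_0\mathbf 1)$ is optimal. Changing the fitted values by $(\mathbf h,\mathbf 0)$ and letting $N\to\infty$ gives

$$
\sum_{i=1}^n\big(CV(y,u_i+h_i)-CV(y,u_i)+a_ih_i\big)+\tfrac12\mathbf h^T\mathsf K_0^{-1}\mathbf h\ge0.
$$

This is (4) for problem (5), with $\mathbf h$ replaced by $-\mathbf h$. By closedness it also holds for pairs in $\overline{R(y)}$.

*Solutions exist.* Fix $\mathbf o$ and take $\zeta=0$. Choose a solution of the enlarged system. Let $\mathbf a$ be its first $n$ coefficients, $(\mathbf u,\mathbf u^*)$ its fitted values, and $\bar u$ the mean of the entries of $\mathbf u^*$. Put $\mathsf K_N:=\mathsf K_0-\mathbf q\mathbf q^T/N$. Block elimination shows that $\mathbf u=\mathsf K_N\mathbf a+\bar u\mathbf q$ and that the cost is

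$$
\sum_{j=1}^NW(u_j^*)+C\sum_{i=1}^nV(y,u_i)+\tfrac12\mathbf a^T\mathsf K_N\mathbf a.
$$

Comparison with the fitted values $(\mathbf o,a_0\mathbf 1)$ yields

$$
\sum_{j=1}^N\big(W(u_j^*)-W(a_0)\big)+\tfrac12\mathbf a^T\mathsf K_N\mathbf a=O(1).
$$

Hence $\mathbf a$ stays bounded. For each $\varepsilon>0$, assumption (A), lower semicontinuity and quadratic growth give $c_\varepsilon>0$ with $W(t)-W(a_0)\ge c_\varepsilon|t-a_0|$ for $|t-a_0|\ge\varepsilon$. It follows that $\bar u\to a_0$. Any cluster point of $(\mathbf u,\mathbf a)$ then satisfies $\mathbf u=\mathsf K_0\mathbf a+\mathbf o$ and $(u_i,a_i)\in\overline{R(y)}$.

Corollary 1 now gives $C\rho(V(y,\cdot))\le1/\lambda_{\max}(\mathsf K_0)$. The matrices $(1-s)\mathsf I+s\mathbf 1\mathbf 1^T$, with $0<s<1$ and $n\ge2$, realize every largest eigenvalue in $(1,\kappa)$. This proves statement 1. □

Taking $\kappa=+\infty$ gives a converse to the theorem of Dinuzzo and De Nicolao. Under (A), a single family of scalar conditions serves all kernels only if the loss is convex.

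## 5 Examples

In the regression parts of Examples 1–3, there is no bias and $\mathsf K$ is as in Theorem 1.

*Example 1* (Bounded $\epsilon$-insensitive loss) For $\epsilon\ge0$ and $d>0$, let

$$
\widetilde V(t)=\int_0^{(|t|-\epsilon)_+}(1-s/d)_+\,ds.
$$

This is the minimax concave loss with a dead zone. It is bounded and non-smooth, and $\rho(\widetilde V)=1/d$. A characterization exists exactly when $C\lambda_{\max}(\mathsf K)\le d$. Solving $a\in C\partial\widetilde V(\eta-\mathsf K_{ii}a)$ piece by piece, with the interval between the one-sided derivatives at the corners, gives

$$
\widetilde S_i(\eta)=\operatorname{sgn}(\eta)\left(\min\left\{\frac{|\eta|-\epsilon}{\mathsf K_{ii}},\ \frac{C(\epsilon+d-|\eta|)}{d-C\mathsf K_{ii}}\right\}\right)_+.
$$

Both small and large pseudo-residuals receive a zero coefficient. The support vector regression formula is recovered as $d\to\infty$.

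*Example 2* (Smooth robust losses) Computing $-\inf\widetilde V''$ gives the following exact ranges.

| Loss | $\widetilde V(t)$ | A characterization exists if and only if |
|---|---|---|
| Cauchy | $\frac12\log(1+t^2)$ | $C\lambda_{\max}(\mathsf K)\le8$ |
| Welsch | $1-e^{-t^2/2}$ | $C\lambda_{\max}(\mathsf K)\le e^{3/2}/2$ |
| Tukey | $\frac16\big(1-(1-t^2)_+^3\big)$ | $C\lambda_{\max}(\mathsf K)\le5/4$ |

*Example 3* (Truncated losses) The losses $\min\{t^2,1\}$ and $\min\{|t|,1\}$ have $\rho=+\infty$. For every $C>0$ there is thus an $\varepsilon>0$ for which no system is $\varepsilon$-valid. The ramp loss $\min\{2,(1-yt)_+\}$ also has $\rho=+\infty$, and it satisfies (A) with $y_0=1$ and $a_0=\min\{C,1\}$. Theorem 3 rules out a characterization for it on $\mathcal K_\kappa$, for every $C$ and $\kappa$.

*Example 4* (Limits of the converse) Necessity can fail in the presence of a bias. Take a constant bias, let $\widetilde V_0(t)=\max\{-t,\ell t\}$, and obtain $\widetilde V$ by adding $1$ for $t>1$. At an optimum for $\widetilde V_0$ we have $a_i\ge-C$ and $\sum_ia_i=0$. Hence $a_i<C\ell$, so no residual is positive. The two losses therefore have the same optima, although $\rho(\widetilde V)=+\infty$.

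Assumption (A) cannot simply be dropped either. Let $V(y,t)$ be $1$ for $yt<1$ and $0$ otherwise, with $y=\pm1$ and $C\kappa<1/2$. Attaining $k\ge1$ margins of at least one costs more than $k/(2\kappa)>Ck$ in regularization. Thus $\mathbf a=\mathbf 0$ is always the only optimum.

## 6 Conclusions

The algebraic characterization of kernel methods extends beyond convex losses, and its limit has been located. For regression without bias and with a positive definite kernel matrix, the classification is complete. After quadratic losses and isolated indices are eliminated, either explicit Lipschitz equations describe all the global optima, or no coordinatewise system is valid. The same spectral threshold governs general losses when the equations must serve the whole class $\mathcal K_\kappa$.

For a fixed singular kernel matrix, or in the presence of a bias, only sufficiency has been proved. Example 4 shows that a necessary condition in the bias case must take a different form.

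## Appendix

Theorem 1 rests on a rigidity property of two functions of one variable. Below, a subgradient of a possibly non-convex function is the slope of a global affine minorant that touches the function at the given point.

**Lemma 1** *Let $\theta:\mathbb R\to\mathbb R$ be lower semicontinuous and $g:\mathbb R\to\mathbb R$ convex. Suppose that, for some $\gamma,L>0$,*

$$
\theta(t)-g(t+\tau)\ge\gamma t^2-L(1+\tau^2)\quad\text{for all }t,\tau. \tag{6}
$$

*Let $M(\tau,\omega)$ be the set of minimizers of $t\mapsto\theta(t)-g(t+\tau)-\omega t$. Let $A\subseteq\mathbb R^2$ and $B\subseteq\operatorname{graph}\partial g$ be closed sets such that:*

(a) *$t\in M(u-t,v-\nu)$ whenever $(t,v)\in A$ and $(u,\nu)\in B$;*

(b) *every $(\tau,\omega)\in\mathbb R^2$ equals $(u-t,v-\nu)$ for some $(t,v)\in A$ and $(u,\nu)\in B$.*

*If the projection $T$ of $A$ on the first axis is not $\mathbb R$, then $g$ is quadratic.*

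*Proof* Let $U$ be the first projection of $B$, and let $A_t:=\{v:(t,v)\in A\}$. Define

$$
\Phi(\tau,\omega):=\max_t\big(g(t+\tau)+\omega t-\theta(t)\big),
$$

$$
\mathcal N(\tau,\omega):=\{(\nu,t):(t,\omega+\nu)\in A,\ (t+\tau,\nu)\in B\}.
$$

Call $t$ *active* at $(\tau,\omega)$ if $(\nu,t)\in\mathcal N(\tau,\omega)$ for some $\nu$. Active points are minimizers, by (a). We record four facts.

(P1) The function $\Phi$ is finite and convex, and $\partial g(t+\tau)\times\{t\}\subseteq\partial\Phi(\tau,\omega)$ for $t\in M(\tau,\omega)$. Thus $\mathcal N\subseteq\partial\Phi$. The map $\mathcal N$ has non-empty values, is locally bounded, and has a closed graph.

(P2) If $t$ is active at $(\tau,\omega)$ and $t'$ at $(\tau,\omega')$ with $\omega<\omega'$, then $t\le t'$. Active points tend to $\pm\infty$ with $\omega$, uniformly for bounded $\tau$. Indeed, if $\omega>0$ and a minimizer satisfies $t\le x-1$, comparison with $x$ gives $\omega\le\theta(x)-g(x+\tau)+L(1+\tau^2)$. Negative $\omega$ is symmetric.

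(P3) The set $\{\omega:t\in M(\tau,\omega)\}$ is a bounded interval. For $\omega$ in its interior, $M(\tau,\omega)=\{t\}$.

(P4) For $(t,v)\in A$, $(u,\nu)\in B$ and every $h$, condition (a) says that

$$
\theta(t+h)-\theta(t)-vh\ \ge\ g(u+h)-g(u)-\nu h\ \ge\ 0. \tag{7}
$$

So $v$ is a subgradient of $\theta$ at $t$. Hence $A$ is monotone, and $v$ is bounded when $t$ is bounded.

Consequently, the sets $A_t$ are compact and $T$ is closed. The set $U$ is closed because $\partial g$ is locally bounded. By (P2), both $T$ and $U$ are unbounded in both directions. Call the components of their complements *gaps*. Fix a gap $(\alpha,\beta)$ of $T$, and put $d:=\beta-\alpha$.

*Step 1: $g$ is differentiable at each point of $U$.* Suppose that $u\in U$ and $\partial g(u)=[\nu_-,\nu_+]$ with $\nu_-<\nu_+$. By (7), $\theta$ has a non-degenerate interval of subgradients at each point of $T$. These intervals have disjoint interiors, so $T$ is countable.

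Since $g$ has countably many corners, we can choose $\tau_0$ such that $g$ is differentiable on $T+\tau_0$. Applying (b) at $\tau_0$ to all $\omega$ shows that some $A_t$ contains more than one point.

For this $t$, put $\tau=u-t$. By (a), the interval $I$ in (P3) is non-degenerate. For $\omega$ in its interior,

$$
\mathcal N(\tau,\omega)\subseteq[\nu_-,\nu_+]\times\{t\}\subseteq\partial\Phi(\tau,\omega).
$$

By monotonicity of $\partial\Phi$, the elements of $\mathcal N(\tau',\omega)$ have first coordinate at least $\nu_+$ if $\tau'>\tau$, and at most $\nu_-$ if $\tau'<\tau$. Letting $\tau'\to\tau$ gives $(\nu_\pm,t)\in\mathcal N(\tau,\omega)$. Hence $(t,\omega+\nu_+)\in A$ and $(u,\nu_-)\in B$. Then (a) gives $\omega+\nu_+-\nu_-\in I$, which is false for $\omega$ near $\sup I$.

Thus $B$ is the graph of $g'$ over $U$.

*Step 2: the case $U=\mathbb R$.* Let $v_\alpha=\max A_\alpha$ and $v_\beta=\min A_\beta$. For any $\tau$, the points $\alpha$ and $\beta$ are active at

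$$
\omega_1=v_\alpha-g'(\alpha+\tau),\qquad \omega_2=v_\beta-g'(\beta+\tau),
$$

respectively. By (P2), $\omega_1\le\omega_2$. For $\omega$ strictly between them, an active point would have to be $\alpha$ or $\beta$, contrary to the choice of $v_\alpha$ and $v_\beta$. So $\omega_1=\omega_2$, and both points minimize the same function. For all $u$, this gives

$$
g'(u+d)-g'(u)=v_\beta-v_\alpha,\qquad g(u+d)-g(u)-dg'(u)=\theta(\beta)-\theta(\alpha)-dv_\alpha.
$$

The first identity makes $g(u+d)-g(u)$ affine. The second then makes $g'$ affine, as required.

From now on, suppose that $U$ has a gap $(\alpha^*,\beta^*)$. We derive a contradiction.

*Step 3: $A$ is the graph of a function $v$ on $T$.* Suppose that $v_1<v_2$ lie in $A_t$. Given $u\in U$, put $\tau=u-t$ and $\omega=(v_1+v_2)/2-g'(u)$. By (P3), $\mathcal N(\tau,\omega)=\{(g'(u),t)\}$.

For $\tau'$ near $\tau$ and $(\nu',t')\in\mathcal N(\tau',\omega)$, (P1) therefore gives $v_1<\omega+\nu'<v_2$. Monotonicity of $A$ forces $t'=t$, so $t+\tau'\in U$. Thus $U$ is open as well as closed, which is impossible.

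We also obtain the following property.

(P5) The largest active point at $(\tau,\omega)$ is a limit of strictly larger points of $T\cap(U-\tau)$. The smallest is a limit of strictly smaller ones.

To see this, let $t$ be the largest active point, and let $t_n$ be active at $(\tau,\omega_n)$, with $\omega_n$ strictly decreasing to $\omega$. Then $t_n\ge t$ and $t_n\to t$, by (P1) and (P2). Also $t_n\ne t$, since $\omega_n=v(t_n)-g'(t_n+\tau)$. The other assertion is symmetric.

*Step 4: ties.* A *tie* is a pair $t<t'$ of points active at the same $(\tau,\omega)$. Its *ends* are $u=t+\tau$ and $u'=t'+\tau$, its *length* is $h=t'-t$, and its *slope* is

$$
s=\frac{g'(u')-g'(u)}h=\frac{v(t')-v(t)}h\ge0.
$$

The first inequality in (7) is an equality for these $t,u,h$. Hence $u$ maximizes $x\mapsto g(x+h)-g(x)-hg'(x)$ over $U$. Likewise, $u'$ maximizes $x\mapsto g(x-h)-g(x)+hg'(x)$ over $U$. Expanding $g$ to first order at $u$ and $u'$ gives, as $e\to0$,

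$$
\begin{aligned}
g'(u+e)-g'(u)&\ge se+o(|e|)&&(u+e\in U),\\
g'(u'+e)-g'(u')&\le se+o(|e|)&&(u'+e\in U).
\end{aligned} \tag{8}
$$

*Step 5: ties across a gap.* Let $J(\tau)$ denote either $(\alpha,\beta)$ or $(\alpha^*-\tau,\beta^*-\tau)$. No point of $J(\tau)$ is active at $(\tau,\omega)$.

There is exactly one value $\omega(\tau)$ with active points on both sides of $J(\tau)$. For existence, the values of $\omega$ with an active point on the left, and those with one on the right, are non-empty closed sets covering $\mathbb R$. Uniqueness and local boundedness follow from (P2). Continuity of $\omega(\tau)$ then follows from (P1).

The sets $\partial\Phi$ at distinct points have disjoint interiors. Hence, for all but countably many $\tau$, the convex set $\partial\Phi(\tau,\omega(\tau))$ lies on a line. Call such $\tau$ *regular*. All ties at $(\tau,\omega(\tau))$ then have the same slope $s(\tau)$. We claim that

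$$
\omega'(\tau)=-s(\tau)\quad\text{for regular }\tau. \tag{9}
$$

This is an instance of the classical Rankine–Hugoniot relation. To prove it, let $\tau_n\to\tau$, and choose $(\nu_n^\pm,t_n^\pm)\in\mathcal N(\tau_n,\omega(\tau_n))$ on the two sides of $J(\tau_n)$. Along a subsequence they converge to $(\nu^\pm,t^\pm)\in\mathcal N(\tau,\omega(\tau))$, with $t^-<t^+$. Write $\Delta$ for increments between $\tau$ and $\tau_n$ along the curve. The subgradient inequalities at both points give, for either sign,

$$
\Delta\Phi=\nu^\pm\Delta\tau+t^\pm\Delta\omega+o(|\Delta\tau|+|\Delta\omega|).
$$

Subtracting gives $s(\tau)\Delta\tau+\Delta\omega=o(|\Delta\tau|+|\Delta\omega|)$. Since the sequence was arbitrary, (9) follows.

Keep the notation $\omega,s$ for the gap of $T$, and write $\omega^*,s^*$ for the gap of $U$. By (P5), the left endpoint of $J(\tau)$ is never the largest active point. Therefore

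$$
\omega(u-\alpha)=v(\alpha)-g'(u)\quad(u\in U),\qquad \omega^*(\alpha^*-t)=v(t)-g'(\alpha^*)\quad(t\in T). \tag{10}
$$

*Step 6: ties across $(\alpha,\beta)$ of nearly minimal slope have bounded length.* Let $s_0\ge0$ be the infimum of $s(\tau)$ over regular $\tau$. Put

$$
\tilde\nu(u):=g'(u)-s_0u,\qquad \tilde v(t):=v(t)-s_0t.
$$

A continuous function with non-positive derivative outside a countable set is non-increasing (Dieudonné 1960, Sect. 8.5). By (9), this applies to $\omega(\tau)+s_0\tau$. By (10), $\tilde\nu$ is non-decreasing on $U$. Hence every tie has slope at least $s_0$. The same argument for $\omega^*$ now shows that $\tilde v$ is non-decreasing on $T$.

Let $t_\omega$ be active at $(0,\omega)$, so that $\omega=\tilde v(t_\omega)-\tilde\nu(t_\omega)$. By (6) and (P2), there is $L_1>0$ such that $0\le t_\omega/\omega\le L_1$ for large $|\omega|$. For large $t\in T$, take $\omega=t/L_1$ to obtain

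$$
\tilde v(t)\ge\tilde v(t_\omega)=t/L_1+\tilde\nu(t_\omega)\ge t/L_1-O(1).
$$

Symmetrically, $\tilde v(t)\le t/L_1+O(1)$ as $t\to-\infty$ in $T$. Since $v$ is locally bounded, there is $L_2>0$ such that

$$
\tilde v(t')-\tilde v(t)\ge(t'-t)/L_1-L_2\qquad(t,t'\in T,\ t\le\alpha,\ t'\ge\beta).
$$

Thus a tie across $(\alpha,\beta)$ with slope at most $s_0+1/(2L_1)$ has length between $d$ and $H:=2L_1L_2$.

*Step 7: a chain of ties.* Fix $0<\varepsilon<1/(2L_1)$ and a regular $\tau$ with $s(\tau)\le s_0+\varepsilon$. The smallest and largest active points at $(\tau,\omega(\tau))$ form a tie. Let $u_0<u_1$ be its ends.

At $(u_1-\alpha,\ v(\alpha)-g'(u_1))$, the point $\alpha$ is active. By (P5), the largest active point there is at least $\beta$. These two points form a new tie, with ends $u_1<u_2$.

By (P5) for the old tie, $u_1$ is a limit of larger points of $U$. Apply the second inequality of (8) to the old tie and the first to the new one, with $e\downarrow0$. This shows that the new slope does not exceed the old slope. The construction can be repeated from $u_2$.

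Symmetrically, make $\beta$ active with end $u_0$, and pair it with the smallest active point. Using (8) with $e\uparrow0$, the slope again does not increase, and the construction can be repeated to the left.

We obtain an increasing sequence $(u_n)_{n\in\mathbb Z}$ in $U$ whose consecutive terms are the ends of ties across $(\alpha,\beta)$ of slope at most $s_0+\varepsilon$. By Step 6,

$$
d\le u_{n+1}-u_n\le H,\qquad \tilde\nu(u_{n+1})-\tilde\nu(u_n)\le\varepsilon(u_{n+1}-u_n).
$$

For any $u<u'$ in $U$, monotonicity gives

$$
0\le\tilde\nu(u')-\tilde\nu(u)\le\varepsilon(u'-u+2H).
$$

Since $H$ does not depend on $\varepsilon$, the function $\tilde\nu$ is constant. Every tie therefore has slope $s_0$. By (9) and (10) for $\omega^*$, the function $\tilde v$ is constant as well. This contradicts the growth established in Step 6. Hence $U=\mathbb R$, and Step 2 applies. □

*Proof of Theorem 1* Write $\mathsf Q:=\mathsf K^{-1}$. A function $f\in\mathcal H$ with fitted values $\mathbf u$ satisfies $\|f\|^2_{\mathcal H}\ge\mathbf u^T\mathsf Q\mathbf u$. So statement 1 implies (2), and Proposition 1 gives statement 2. The implications 2 ⇒ 3 ⇒ 4 are immediate. Assume statement 4.

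*Passage to a valid system of closed sets.* Let $(R_i^n)$ be $1/n$-valid. Every sequence of subsets of $\mathbb R^2$ has a subsequence converging to a closed, possibly empty, set (Rockafellar and Wets 1998, Theorem 4.18). Convergence means that each point of the limit is a limit of points chosen from the sets, and each cluster point of such choices belongs to the limit. We may thus assume $R_i^n\to R_i$ for all $i$.

For fixed $\mathbf y$, the solutions of the $n$-th system eventually have bounded cost, so they are bounded. Their cluster points solve the limit system.

Conversely, a pair $(\mathbf r,\mathbf a)$ with all $(r_i,a_i)\in R_i$ is a limit of pairs from the approximating systems. The corresponding outputs are bounded, so these pairs satisfy (4) up to an error tending to zero. Lower semicontinuity gives (4) in the limit. Thus $(R_i)$ is valid.

Set

$$
G(\mathbf r):=C\sum_i\widetilde V_i(r_i)+\tfrac12\mathbf r^T\mathsf Q\mathbf r.
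$$

Condition (4) says that $\mathbf a+\mathsf Q\mathbf r=\mathsf Q\mathbf y$ is a subgradient of $G$ at $\mathbf r$.

*Reduction to Lemma 1.* Suppose that the first projection of some $R_i$ is not $\mathbb R$, say for $i=1$. Write $\mathbf r=(t,\bar{\mathbf r})$ and

$$
G(\mathbf r)=\theta(t)+t\,\mathbf c^T\bar{\mathbf r}+\bar G(\bar{\mathbf r}),
$$

where

$$
\mathsf Q=\begin{pmatrix}\mathsf Q_{11}&\mathbf c^T\\ \mathbf c&\bar{\mathsf Q}\end{pmatrix},\qquad \theta(t)=C\widetilde V_1(t)+\tfrac12\mathsf Q_{11}t^2.
$$

We have $\mathbf c\ne\mathbf 0$, because the first index is not isolated in $\mathsf K$. The function

$$
\varphi(\mathbf w):=\max_{\bar{\mathbf r}}\big(\mathbf w^T\bar{\mathbf r}-\bar G(\bar{\mathbf r})\big)
$$

is finite and convex. It grows at most quadratically, and its maximizers are bounded when $\mathbf w$ is bounded.

Fix $\mathbf w$ and put $g(u):=\varphi(\mathbf w-u\mathbf c)$. Then

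$$
\theta(t)-g(t+\tau)=\min_{\bar{\mathbf r}}\big(G(t,\bar{\mathbf r})-(\mathbf w-\tau\mathbf c)^T\bar{\mathbf r}\big). \tag{11}
$$

Since $\mathsf Q$ is positive definite and the losses are bounded below, (6) holds. Define the closed sets

$$
A:=\{(t,\ a+\mathsf Q_{11}t):(t,a)\in R_1\},
$$

$$
B:=\{(u,\ -\mathbf c^T\bar{\mathbf r}):\ (r_j,a_j)\in R_j\text{ for }j\ge2,\ \ \bar{\mathbf a}+\bar{\mathsf Q}\bar{\mathbf r}=\mathbf w-u\mathbf c\}.
$$

Any $(t,v)\in A$ and $(u,\nu)\in B$ combine into a solution of the system with

$$
\mathbf a+\mathsf Q\mathbf r=\big(v-\nu,\ \mathbf w-(u-t)\mathbf c\big).
$$

Its optimality and (11) give condition (a). Optimality also shows that $\bar{\mathbf r}$ is a maximizer in $\varphi(\mathbf w-u\mathbf c)$. Hence $\nu\in\partial g(u)$, and the boundedness of maximizers confirms that $B$ is closed. Solvability for $\mathsf Q\mathbf y=(\omega,\mathbf w-\tau\mathbf c)$ gives condition (b).

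By Lemma 1, $g$ is quadratic. Since $\mathbf w$ was arbitrary, there are functions $\varphi_1,\varphi_2$ with

$$
\varphi(\mathbf w-u\mathbf c)=\varphi(\mathbf w)+u\varphi_1(\mathbf w)+u^2\varphi_2(\mathbf w)\quad\text{for all }\mathbf w,u. \tag{12}
$$

*One of the losses must be quadratic.* Divide (12) by $u^2$ and let $u\to\infty$. This shows that $\varphi_2$ is convex and bounded above, hence constant. Subtract $u^2\varphi_2$, divide by $|u|$ and let $u\to\pm\infty$. This shows that both $\varphi_1$ and $-\varphi_1$ are convex. So $\varphi_1$ is affine, with some gradient $\boldsymbol\xi$.

Choose $\mathbf w$ at which $\varphi$ is differentiable, with gradient $\bar{\mathbf r}$. By (12), $\varphi$ has gradient $\bar{\mathbf r}+u\boldsymbol\xi$ at $\mathbf w-u\mathbf c$. This gradient is the maximizer there. Thus $\mathbf w-u\mathbf c$ is a subgradient of $\bar G$ at $\bar{\mathbf r}+u\boldsymbol\xi$ for every $u$.

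A real-valued function cannot have a whole line of subgradients at one point. Since $\mathbf c\ne\mathbf 0$, it follows that $\xi_j\ne0$ for some $j\ge2$. Restrict the subgradient inequality to coordinate $j$. As $u$ varies, we find that $C\widetilde V_j(x)+\mathsf Q_{jj}x^2/2$ has at every real $x$ a subgradient depending affinely on $x$. That function is therefore convex, with an affine derivative almost everywhere. So $\widetilde V_j$ is quadratic, contrary to the hypothesis.

*Conclusion.* Every $R_i$ projects onto $\mathbb R$. Hence $G$ has a subgradient at every point, and it is convex. In particular, the losses are continuous.

Convolve $G$ with a product of smooth probability densities supported in $[-\varepsilon,\varepsilon]$. The result is convex, so the smoothed losses $\widetilde V_{i,\varepsilon}$ satisfy

$$
\mathsf Q+C\operatorname{diag}\big(\widetilde V_{i,\varepsilon}''(r_i)\big)\succeq0\quad\text{for all }\mathbf r.
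$$

The coordinates $r_i$ vary independently, so $\mathsf Q\succeq C\operatorname{diag}(\rho(\widetilde V_{i,\varepsilon}))$. Pointwise limits of convex functions are convex, which gives $\liminf_{\varepsilon\to0}\rho(\widetilde V_{i,\varepsilon})\ge\rho_i$. Statement 1 follows. □
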